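# On Local State Dimension versus Communication Range in Continuous-Time Distributed $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states each sub-controller of a distributed LTI controller needs in order to approach the centralized $\mathcal H_2$ optimum. We work in continuous time, over undirected graphs with ideal links, and with locally coupled plants that are uniformly bounded, stabilizable and detectable. On every such graph we construct a controller with $m$ states per node and $b$-hop links whose excess cost per node decays exponentially in the product $mb$, apart from a term inversely proportional to its bandwidth. The constants do not depend on the graph, and no Riccati equation is solved. For state feedback on chains, with unrestricted bandwidth, we determine the best excess cost of each individual plant. Up to a logarithmic factor and a bounded shift in $m$, it is the tail, beyond index $mb$, of the squared spatial Hankel singular values of the optimal gain. For a consensus problem on a chain this gives the exact decay exponent, with or without relative feedback. In particular, for fixed $b$, order $\log(1/\varepsilon)$ states per node suffice for excess cost $\varepsilon$ on every graph, and are necessary for this consensus problem on large grids of every dimension.

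## I. Introduction

Controller order is well understood in centralized $\mathcal H_2$ design: the optimum needs no more states than the plant. In a network the relevant quantities are different. Each node runs a sub-controller with some number $m$ of states and exchanges signals with nodes at most $b$ hops away. One would like both numbers to be small and independent of the size of the network.

Controllers of this kind are described by sparse state-space realizations [2]–[4]. Jensen and Bamieh [1] showed that they include the controllers with sparse transfer matrices and the controllers with sparse closed loops used in System Level Synthesis (SLS) [5]. They also showed that, under relative feedback, the restriction to sparse closed loops can raise a finite cost to infinity. They left open the optimal design problem over sparse realizations [1, Sec. IV] and the trade-off between local state dimension and distributed structure [1, Sec. VII]. That trade-off is the subject of this paper.

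The known size-independent guarantees rest on the spatial decay of optimal controllers [6]. Shin et al. [7] truncate the discrete-time LQR gain on graphs of subexponential growth, and list continuous time as open. Zhou and Matias [8] truncate the closed loop. On graphs of polynomial growth of degree $D$ they obtain accuracy $\varepsilon$ with range $O(\log(1/\varepsilon))$ and $O(\log^{D+1}(1/\varepsilon))$ filter taps per node. Both results let the range grow with the accuracy, and both give sufficient resources only. The linear matrix inequalities of [9] fix the architecture, but are also only sufficient.

The closest work on chains is that of Rice and Verhaegen [10]. They compute near-optimal controllers using the sequentially semiseparable matrices of [11], with sub-controllers joined by instantaneous interconnection variables. Massei and Saluzzi [12] give upper bounds on the off-diagonal singular values of Riccati solutions. We are not aware of earlier lower bounds on the local order of near-optimal controllers that match such constructions.

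Our constructions use two further known ideas. One is to embed a fast solver for a finite-horizon problem in the controller [13], [14]. The other is to evaluate rational functions of a graph matrix by local recursions [15].

### Contributions & Paper Structure

Section II states the problem and gives an example. In Section III we show that, *on every undirected graph, the excess cost can be made exponentially small in $mb$*, for state or output feedback, given enough bandwidth. In Section IV we show that, *for state feedback on chains, the trade-off for each plant is determined by the spatial Hankel singular values of its optimal gain*. The lower bound allows heterogeneous controllers with arbitrary gains. In Section V we compute *the exact decay exponents of all three notions of locality in [1]* for a consensus problem on a chain, and treat relative feedback and grids. Section VI discusses the limits of the results.

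## II. Problem Set-up & Motivation

Let $\mathcal A$ be an undirected graph with $N$ nodes. All signals are partitioned by node. A matrix has *range $b$* if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>b$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The plant $P$ is

$$
\dot x=Ax+B_1w+B_2u,\qquad z=\begin{bmatrix}C_1x\\u\end{bmatrix},\qquad y=C_2x+v. \tag{1}
$$

Its five matrices have range 1. Each of $x,w,u,C_1x,y$ has at most $n$ components per node. By *state feedback* we mean the case $B_1=I$, $y=x$.

**Definition 1.** Let $\kappa\ge1$. A pair $(A,B)$ is *$\kappa$-stabilizable* if some matrix $F_0$, not necessarily sparse, satisfies $\|F_0\|\le\kappa$ and $\|e^{(A+BF_0)t}\|\le\kappa e^{-t/\kappa}$ for $t\ge0$. The plant is *$\kappa$-regular* if its matrices have norm at most $\kappa$ and the pairs $(A,B_2)$, $(A^T,C_1^T)$, $(A,B_1)$, $(A^T,C_2^T)$ are $\kappa$-stabilizable. The last two pairs are omitted for state feedback.

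Throughout, $c$ and $M$ denote positive constants that depend only on $\kappa$ and may change from line to line. Constants $M_b$ may also depend on $b$.

**Definition 2.** A controller realization

$$
\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi+D_Ky
$$

is *$(m,b)$-structured* if $\xi$ has at most $m$ components per node and the four matrices have range $b$. It is an *$(m,b)$-network realization* if $C_K$ and $D_K$ are also block diagonal. It has *bandwidth $\Omega$* if $\|C_K\|\le1$ and $\|A_K\|,\|B_K\|,\|D_K\|\le\Omega$.

These are the realizations of [1], with the states counted. We call a realization *stabilizing* if the closed-loop state matrix is Hurwitz. It is then stabilizable and detectable, that is, admissible in the sense of [1].

Let $\mathcal F(P;K)$ be the closed loop from $(w,v)$ to $z$, and let $J(K)=\frac1N\|\mathcal F(P;K)\|_{\mathcal H_2}^2$. Let $J^\star$ be the minimum of $J$ over all stabilizing controllers. We study

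$$
\mathcal E_{\rm s}(m,b)\le\mathcal E_{\rm net}(m,b),
$$

the infima of $J(K)-J^\star$ over stabilizing $(m,b)$-structured and $(m,b)$-network realizations of any bandwidth.

We use the following standard facts [16]. Let $\operatorname{Ric}(A,B,C)$ be the stabilizing solution $X\succeq0$ of $A^TX+XA-XBB^TX+C^TC=0$, and put

$$
F=-B_2^T\operatorname{Ric}(A,B_2,C_1),\qquad L=\operatorname{Ric}(A^T,C_2^T,B_1^T)\,C_2^T .
$$

The optimal controller $K^\star$ is $u=Fx$ for state feedback. Otherwise it is

$$
\dot{\hat x}=A\hat x+B_2u+L(y-C_2\hat x),\qquad u=F\hat x. \tag{2}
$$

The stabilized closed loops of finite cost form an affine set. Hence

$$
N\,(J(K)-J^\star)=\|\mathcal F(P;K)-\mathcal F(P;K^\star)\|_{\mathcal H_2}^2 . \tag{3}
$$

For state feedback, let $\Phi=\begin{bmatrix}\Phi_{xx}\\\Phi_{ux}\end{bmatrix}$ be the closed loop from $w$ to $(x,u)$. Completion of squares gives

$$
N\,(J(K)-J^\star)=\|Q\|_{\mathcal H_2}^2,\qquad Q:=\Phi_{ux}-F\Phi_{xx}. \tag{4}
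$$

### A. Motivating Example: Consensus on a Chain

On a chain (path graph) with Laplacian $\mathcal L$, take

$$
\dot x=u+w,\qquad y=x,\qquad |z|^2=\sum_i(x_{i+1}-x_i)^2+q\sum_ix_i^2+\sum_iu_i^2, \tag{5}
$$

where $q>0$. This plant is $\kappa$-regular with $\kappa$ depending only on $q$. Its optimal gain is the dense matrix $F=-(qI+\mathcal L)^{1/2}$.

A polynomial of degree $b$ in $\mathcal L$ is a gain of range $b$. A realization can do more. Let $g_j,h_j$ be polynomials of degree $b$, with $h_j>0$ on $[0,4]$. Then

$$
\dot\xi^{(j)}=\Omega\big(g_j(\mathcal L)x-h_j(\mathcal L)\xi^{(j)}\big),\qquad u=\sum_{j=1}^m\xi^{(j)}
$$

is an $(m,b)$-network realization. Its steady-state gain is a rational function of $\mathcal L$ of degree up to $mb$. This suggests that the product $mb$ measures what an architecture can do. The next two sections establish this without spatial invariance or commuting matrices.

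## III. Near-Optimal Realizations on Arbitrary Graphs

**Theorem 1.** Consider a $\kappa$-regular plant on any undirected graph, with state or output feedback. For all $b\ge1$, $m\ge Mn$ and $\Omega\ge M_b$, there is a stabilizing $(m,b)$-network realization of bandwidth $\Omega$ with

$$
J(K)-J^\star\le n\Big(Me^{-c\,mb/n}+\frac{M_b}{\Omega}\Big).
$$

The coefficients at a node depend only on $\kappa,n,m,b,\Omega$ and on the plant blocks within $b$ hops of that node.

Thus nearest-neighbor links, $O(n\log(n/\varepsilon))$ states per node and bandwidth $O(n/\varepsilon)$ give excess cost $\varepsilon$. No bound on node degrees or on the growth of neighborhoods is needed.

The proof replaces each Riccati solution by a sparse, well-conditioned linear system.

**Lemma 1.** Let $A,B,C,G_1,G_2$ have range 1, norm at most $\kappa$, and at most $n$ rows and columns per node. Let $(A,B)$ and $(A^T,C^T)$ be $\kappa$-stabilizable, and let $X=\operatorname{Ric}(A,B,C)$.

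(a) We have $\|X\|\le M$ and $\|e^{(A-BB^TX)t}\|\le Me^{-ct}$.

(b) For integers $b\ge1$ and $\tau\ge M$ there is a square matrix $Z$ of range $b$, with at most $4n(\tau+1)$ rows and columns per node, such that

$$
\|Z\|\le M_b,\qquad \|Z^{-1}\|\le M,\qquad \|E_2Z^{-1}E_1-G_2XG_1\|\le Me^{-cb\tau}.
$$

Here $E_1$ and $E_2$ are block diagonal matrices that insert and select coordinates. The rows and columns of $Z$ at a node involve only data within $b$ hops of it.

(c) We have $\|X_{ij}\|\le Me^{-c\operatorname{dist}(i,j)}$.

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* Given $Z$, consider the system with input $g$, output $E_2\xi$ and dynamics

$$
\dot\xi=\Omega Z^T\eta,\qquad \dot\eta=\Omega(E_1g-Z\xi-\eta). \tag{6}
$$

With $\lambda=s/\Omega$, its transfer matrix is $E_2\big((\lambda^2+\lambda)I+Z^TZ\big)^{-1}Z^TE_1$. A singular value decomposition of $Z$ splits (6) into blocks with characteristic polynomials $\lambda^2+\lambda+\sigma^2$, where $1/M\le\sigma\le M_b$. So (6) is Hurwitz, and

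$$
\Big|\frac{\sigma}{\lambda^2+\lambda+\sigma^2}-\frac1\sigma\Big|\le M_b\min(1,|\lambda|)\qquad(\operatorname{Re}\lambda\ge0).
$$

Take $\tau=\lfloor m/(33n)\rfloor$. Apply Lemma 1 to the control Riccati equation with $(G_1,G_2)=(I,-B_2^T)$, and to the filter equation with $(G_1,G_2)=(C_2^T,I)$. This gives two systems $\hat F,\hat L$ of the form (6). For $\operatorname{Re}s\ge0$ they satisfy

$$
\|\hat F(s)-F\|,\ \|\hat L(s)-L\|\le\delta(s):=Me^{-cmb/n}+M_b\min(1,|s|/\Omega).
$$

Substitute $\hat F,\hat L$ for $F,L$ in (2). The result is a network realization of range $b$ with at most $16n(\tau+1)+n\le m$ states per node. Its $C_K$ selects coordinates, $D_K=0$, and its bandwidth is $M_b\Omega$. Rescaling $\Omega$ only changes the constant $M_b$ in the theorem.

Let $e=x-\hat x$, $\hat R_F=(sI-A-B_2\hat F)^{-1}$ and $\hat R_L=(sI-A+\hat LC_2)^{-1}$. The closed loop is the cascade

$$
e=\hat R_L(B_1w-\hat Lv),\qquad \hat x=\hat R_F\hat L(C_2e+v),\qquad z=\begin{bmatrix}C_1(\hat x+e)\\\hat F\hat x\end{bmatrix}. \tag{7}
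$$

Let $R_F,R_L$ be the same resolvents formed with $F,L$. By Lemma 1(a), their norms are at most $M/(1+|s|)$ on $\operatorname{Re}s\ge0$. The quantity $\delta(s)/(1+|s|)$ is at most $Me^{-cmb/n}+M_b/\Omega$, which the hypotheses make as small as we need. In particular, we may assume

$$
\|R_FB_2(\hat F-F)\|\le\tfrac12,\qquad \|R_L(\hat L-L)C_2\|\le\tfrac12 .
$$

Each of the two loops is then an interconnection of Hurwitz systems with loop gain at most $\frac12$. So the closed loop is Hurwitz. For both resolvents, $\|\hat R\|\le M/(1+|s|)$ and $\|\hat R-R\|\le M\delta/(1+|s|)^2$.

Now replace the factors in (7) by their nominal values one at a time. Every product contains a resolvent. Therefore

$$
\|\mathcal F(P;K)-\mathcal F(P;K^\star)\|\le\frac{M(\delta+\delta^4)}{1+|s|}\le\frac{Me^{-cmb/n}+M_b\min(1,|s|/\Omega)}{1+|s|}.
$$

The square of the right side has integral at most $Me^{-cmb/n}+M_b/\Omega$ over the imaginary axis. Since $z$ has at most $2nN$ components, (3) gives the claim.

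For state feedback take $u=\hat Fx$. Then $x=\hat R_Fw$, and the same estimates apply. ∎

**Remark 1.** For a fixed state-feedback plant, the same argument proves the following. Let $K_0$ be a strictly proper Hurwitz realization such that $A+B_2K_0(0)$ is Hurwitz. Then $K_0(s/\Omega)$ is stabilizing for large $\Omega$, and its cost tends to that of the static gain $K_0(0)$. A first-order filter is used in this way in [1, Sec. VI].

## IV. The Optimal Trade-off on Chains

Let $\mathcal A$ be the chain $1,\dots,N$. For a block matrix $G$ and $1\le i<N$, define two *cut blocks*. The block $G_i^-$ has the rows of nodes $>i$ and the columns of nodes $\le i$. The block $G_i^+$ has the rows of nodes $\le i$ and the columns of nodes $>i$. Their singular values are the spatial Hankel singular values of $G$. For the optimal gain, put

$$
\mathcal T(k)=\frac1N\sum_{i=1}^{N-1}\sum_{j>k}\big(\sigma_j(F_i^-)^2+\sigma_j(F_i^+)^2\big).
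$$

**Theorem 2.** Consider a $\kappa$-regular state-feedback plant on a chain, and let $b\ge1$.

(a) For every $m\ge0$,

$$
\mathcal E_{\rm s}(m,b)\ge\frac{c\,\mathcal T}{\log(2+n/\mathcal T)},\qquad \mathcal T=\mathcal T\big(b(m+2n)\big),
$$

where the bound is read as zero if $\mathcal T=0$.

(b) For every $m\ge Mn$,

$$
\mathcal E_{\rm net}(m,b)\le M\,\mathcal T\big(b(m-3n)\big).
$$

The value of these nonconvex design problems can thus be estimated from one Riccati solution and its singular values. The plant may be heterogeneous, and the constants do not depend on $N$.

Part (b) uses two lemmas. The first compresses the gain.

**Lemma 2.** For every $k$ there is a matrix $\tilde F$ whose cut blocks all have rank at most $k$, such that

$$
\|\tilde F-F\|_F^2\le N\mathcal T(k),\qquad \|\tilde F-F\|\le Me^{-ck/n}.
$$

The second realizes the compressed gain. The usual semiseparable representation has one signal for each direction of travel. We store only their sum, and spread it over $b$ nodes. This is why the two parts of Theorem 2 have the same leading index $mb$.

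**Lemma 3.** If all cut blocks of $\tilde F$ have rank at most $bm'$, then $\tilde F$ is a limit of steady-state gains $K_0(0)$ of strictly proper Hurwitz $(m'+3n,b)$-network realizations.

*Proofs:* See Appendices B and C. ∎

*Proof of Theorem 2(b):* Apply Lemma 2 with $k=b(m-3n)$. Since $m\ge Mn$, the norm $\|\tilde F-F\|$ is small enough that $\|e^{(A+B_2\tilde F)t}\|\le Me^{-ct}$. By (4),

$$
J(\tilde F)-J^\star=\tfrac1N\big\|(\tilde F-F)(sI-A-B_2\tilde F)^{-1}\big\|_{\mathcal H_2}^2\le M\mathcal T(k).
$$

By Lemma 3 and Remark 1, stabilizing $(m,b)$-network realizations approach the cost $J(\tilde F)$. ∎

*Proof of Theorem 2(a):* Let $K$ be a stabilizing $(m,b)$-structured realization with excess cost $\varepsilon$. Let $\Phi^\star$ be the optimal closed loop, and put $k=b(m+2n)$.

*Step 1: evaluation at one point.* From $(sI-A)\Phi_{xx}-B_2\Phi_{ux}=I$ we get

$$
\Phi-\Phi^\star=\begin{bmatrix}R_FB_2\\I+FR_FB_2\end{bmatrix}Q .
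$$

For real $s_0>0$, Cauchy–Schwarz gives $\|Q(s_0)\|_F^2\le\|Q\|_{\mathcal H_2}^2/(2s_0)$. By (4),

$$
\|\Phi(s_0)-\Phi^\star(s_0)\|_F^2\le MN\varepsilon\qquad(s_0\ge1). \tag{8}
$$

*Step 2: the cut blocks of $\Phi$ have low rank.* Suppose $w$ is supported on nodes $\le i$. The equations for $x,\xi,u$ at nodes $>i$ are driven only by $u_i$ and by $(x_j,\xi_j)$ for $i-b<j\le i$. These are at most $b(m+n)+n\le k$ scalar signals. So $\Phi_i^-(s)$ has rank at most $k$ for generic $s$, and by continuity at $s_0$. The same holds for $\Phi_i^+$.

*Step 3: from $\Phi^\star$ to $F$.* By Lemma 1(c), for small enough $c$, the matrices $F$ and $A+B_2F$ are bounded by $M$ in the submultiplicative norm $\sum_de^{c|d|}\sup_j\|G_{j,j+d}\|$. Fix a large $s_0$, depending only on $\kappa$, and put $R=R_F(s_0)$. The Neumann series gives $\|s_0R-I\|\le\frac12$ and

$$
\|\Phi^\star_{jl}(s_0)\|\le Me^{-c|j-l|}. \tag{9}
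$$

Partition the identity $\Phi^\star_{ux}(s_0)=FR$ at cut $i$. Let $R_{11}$ be the leading diagonal block of $R$ and $F_{22}$ the trailing diagonal block of $F$. Then

$$
F_i^-=\big((\Phi_{ux}^\star)_i^--F_{22}R_i^-\big)R_{11}^{-1},\qquad \|R_{11}^{-1}\|\le2s_0 .
$$

Hence $\sigma_j(F_i^-)\le M\sigma_j\big(\Phi^\star(s_0)_i^-\big)$ for every $j$, and likewise for the upper blocks.

*Step 4: summation over cuts.* In each cut block of $\Phi(s_0)$, keep the corner formed by the $W$ nodes on either side of the cut, and set the rest to zero. The resulting matrix has rank at most $k$. Use it to approximate the corresponding block of $\Phi^\star(s_0)$.

By (9), the squared Frobenius error outside the corner is at most $Mne^{-cW}$. Each entry belongs to at most $W$ corners. The Eckart–Young theorem, Step 3 and (8) therefore give

$$
\mathcal T(k)\le M\big(W\varepsilon+ne^{-cW}\big).
$$

Choose $W=\lceil M\log(2+n/\mathcal T(k))\rceil$, so that the last term contributes at most $\mathcal T(k)/2$. ∎

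## V. Performance Gap

We now compare the three notions of locality in [1] on example (5). Let $\mathcal E_{\rm TF}(b)$ be the infimal excess cost of stabilizing controllers whose transfer matrix has range $b$. Let $\mathcal E_{\rm CL}(b)$ be the same infimum when $\Phi$ has range $b$. Both allow any number of states.

A bar denotes $\limsup_{N\to\infty}$. Define $r\in(0,1)$ by $r+1/r=2+q$. Let $\mathbf K(r)=\int_0^{\pi/2}(1-r^2\sin^2\theta)^{-1/2}d\theta$, and put

$$
\alpha(q)=2\pi\,\frac{\mathbf K(\sqrt{1-r^2})}{\mathbf K(r)} .
$$

**Theorem 3.** For example (5) with $q>0$, the following hold.

(a) For every $b\ge1$,

$$
\lim_{m\to\infty}\frac{-\log\overline{\mathcal E}_{\rm s}(m,b)}{mb}=\lim_{m\to\infty}\frac{-\log\overline{\mathcal E}_{\rm net}(m,b)}{mb}=\alpha(q).
$$

(b) For sparse transfer matrices and sparse closed loops,

$$
\lim_{b\to\infty}\frac{-\log\overline{\mathcal E}_{\rm TF}(b)}{b}=\lim_{b\to\infty}\frac{-\log\overline{\mathcal E}_{\rm CL}(b)}{b}=2\log\frac1r .
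$$

(c) If $N\ge2$, every stabilizing network realization of bandwidth $\Omega\ge1$ has excess cost at least $c/\Omega$, whatever $m$ and $b$ are.

*Proof:* See Appendix D. ∎

For fixed $b$, parts (a) and (c) show that both terms in Theorem 1 are necessary, up to the values of the constants.

As $q\to0$, the correlation length $q^{-1/2}$ grows, and

$$
\alpha(q)\sim\frac{4\pi^2}{\log(1/q)},\qquad 2\log\frac1r\sim2\sqrt q .
$$

At $q=10^{-4}$ the two exponents are about $2.95$ and $0.02$. At high accuracy, one more state in a nearest-neighbor realization then does as much as about 150 more hops in a sparse closed loop.

### A. Relative Feedback

Let $\Pi=I-\mathbb 1\mathbb 1^T/N$. Replace $q|x|^2$ in (5) by the deviation-from-average penalty $q|\Pi x|^2$. Allow only relative realizations, meaning $B_K\mathbb 1=0$ and $D_K\mathbb 1=0$. Require stability in the coordinates $(\Pi x,\xi)$. Excess cost is now measured from that of the optimal gain $F\Pi$.

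**Corollary 1.** Theorem 3(a) holds for this problem, with the same exponent $\alpha(q)$.

*Proof:* See Appendix E. ∎

Sparse closed-loop design is infeasible for this problem when $N>2b+1$, by the argument of [1, Sec. VI]. A finite cost forces $\Pi(I+\Phi_{ux}(0))=0$. Each column of $I+\Phi_{ux}(0)$ is then constant and contains a zero, so it vanishes. This contradicts $\Phi_{ux}\mathbb 1=0$.

### B. Higher-Dimensional Grids

**Corollary 2.** Fix $d\ge1$ and $q>0$. Consider (5) on the grid $\{1,\dots,N_1\}^d$, with the first sum taken over all edges. There are positive constants $m_0,c_1,c_2$, depending only on $d$ and $q$, such that for all $m\ge m_0$ and $b\ge1$,

$$
e^{-c_1mb}\le\overline{\mathcal E}_{\rm s}(m,b)\le\overline{\mathcal E}_{\rm net}(m,b)\le e^{-c_2mb}.
$$

*Proof:* See Appendix F. ∎

## VI. Discussion

### What the Extra States Do

The optimal state feedback is static, so its minimal realization has no states. Theorem 3 shows that distributed approximations of it can nevertheless require arbitrarily many. These states carry signals across cuts of the graph. On chains, Theorem 2 shows that no other use of them by an LTI controller improves the result by more than a logarithmic factor and a bounded shift in $m$.

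### Bandwidth and Delays

The upper bounds use fast controller dynamics and ideal links, as the continuous-time formulation of [1] permits. Theorem 1 bounds the bandwidth independently of $N$. We have not proved such a bound for the realizations of Lemma 3, which attain the exact exponent. With fixed link delays, or in discrete time with one hop per step, the centralized cost is generally out of reach, and our upper bounds do not apply.

### Beyond Chains

The plant-by-plant characterization is limited to state feedback on chains. On grids we obtain the order of the exponent but not its value. A counterpart of Theorem 2 for output feedback or for general graphs remains open.

## VII. Conclusion

For uniformly regular continuous-time plants on undirected graphs, admissible network realizations approach the centralized $\mathcal H_2$ cost with a local order independent of network size. Given enough bandwidth, the excess cost decays exponentially in the product of local state dimension and communication range, and this order of decay is optimal in the worst case. For state feedback on chains, the spatial Hankel singular values of the optimal gain determine the trade-off for each plant.

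## Appendix

### A. Proof of Lemma 1

*(a)* Comparing the optimal cost with that of the gain in Definition 1 gives $\|X\|\le M$. Put $A_X=A-BB^TX$, and let $F_0$ be the gain of Definition 1 for $(A^T,C^T)$. An optimal trajectory satisfies

$$
\dot x=(A+F_0^TC)x-F_0^TCx+Bu,\qquad \int_0^\infty\big(|Cx|^2+|u|^2\big)dt\le M|x(0)|^2 .
$$

Hence $\int_0^\infty|x|^2dt\le M|x(0)|^2$. The solution of $A_X^T\Sigma+\Sigma A_X=-I$ therefore satisfies $\Sigma\preceq MI$. It also satisfies $\Sigma\succeq I/(2\|A_X\|)$. This proves (a).

*(b)* Put $Y=\operatorname{Ric}(A^T,C^T,B^T)$ and $A_Y=A^T-C^TCY$. Part (a) applies to these as well. Fix $h>0$, depending only on $\kappa$, so small that

$$
(I+hA_X)^T\Sigma(I+hA_X)\preceq\Sigma-\tfrac h2I .
$$

Then $\|(I+hA_X)^k\|\le Me^{-ck}$. The Laplace integral for powers of a resolvent gives $\|(I-hA_Y)^{-k}\|\le Me^{-ck}$. Define

$$
H=\begin{bmatrix}A&-BB^T\\-C^TC&-A^T\end{bmatrix},\qquad V=\begin{bmatrix}I&-Y\\X&I\end{bmatrix}.
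$$

The two Riccati equations say that $HV=V\operatorname{diag}(A_X,-A_Y)$. Also $\|V^{-1}\|\le M$, because

$$
(I+XY)^{-1}=I-X^{1/2}(I+X^{1/2}YX^{1/2})^{-1}X^{1/2}Y .
$$

Let $\beta=\max(1,\lfloor b/2\rfloor)$, so that $\beta\ge b/3$. For unknowns $\nu_k=(x_k,p_k)$, $0\le k\le\tau$, consider

$$
\nu_{k+1}-(I+hH)^\beta\nu_k=f_k\quad(0\le k<\tau),\qquad x_0=g,\qquad p_\tau=g'. \tag{10}
$$

Write $\nu_k=V(a_k,d_k)$ and $f_k=V(f_k',f_k'')$. With $S=(I+hA_X)^\beta$ and $U=(I-hA_Y)^{-\beta}$, the system becomes

$$
a_{k+1}=Sa_k+f'_k,\qquad d_k=U(d_{k+1}-f''_k),\qquad a_0-Yd_0=g,\qquad d_\tau+Xa_\tau=g'.
$$

Both recursions are stable, since $\|S^k\|,\|U^k\|\le Me^{-c\beta k}$. So $\|\nu\|_{\ell_2}\le M(|a_0|+|d_\tau|+\|f\|_{\ell_2})$. The boundary conditions read

$$
a_0-YU^\tau d_\tau=g+\phi_1,\qquad d_\tau+XS^\tau a_0=g'+\phi_2,
$$

where $\phi_1,\phi_2$ depend only on $f$ and have norm at most $M\|f\|_{\ell_2}$. For $\tau\ge M$, the matrix of this pair of equations is within $\frac12$ of the identity. Thus (10) is invertible, with inverse bounded by $M$.

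If $f=0$ and $g'=0$, then $d_0=-U^\tau XS^\tau a_0$ and $p_0=Xg+(I+XY)d_0$. Hence $|p_0-Xg|\le Me^{-cb\tau}|g|$.

For $b\ge2$, system (10) has range at most $b$. For $b=1$, introduce $Cx_k$ and $B^Tp_k$, $k<\tau$, as further unknowns, together with their defining equations. This reduces the range to 1.

Finally add two unknowns $g_{\rm in},g_{\rm out}$. Replace $x_0=g$ by $x_0-G_1g_{\rm in}=0$, and add the equations $g_{\rm in}=\text{input}$ and $g_{\rm out}-G_2p_0=0$. Each added unknown is eliminated by a substitution of norm at most $M$, so the inverse stays bounded by $M$.

Let $Z$ be the matrix of the whole system. Let $E_1$ insert the input and $E_2$ select $g_{\rm out}$. There are at most $4n(\tau+1)$ unknowns per node. The entries of $Z$ are sums of products of at most $b$ neighboring data blocks, and do not involve $X$ or $Y$.

*(c)* We argue as in [17]. Take $b=1$, $G_1=G_2=I$ and $\gamma=\|Z\|^{-2}$. The series

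$$
Z^{-1}=\gamma\sum_{l\ge0}(I-\gamma Z^TZ)^lZ^T
$$

converges geometrically, uniformly in $\tau$. Its $l$-th term has range $2l+1$. So the blocks of $E_2Z^{-1}E_1$ satisfy the stated bound. Let $\tau\to\infty$. ∎

### B. Proof of Lemma 2

We keep the block diagonal of $F$ and treat its strictly lower part. The upper part is symmetric. The Frobenius estimate below is the usual one for successive truncations; compare [18].

Let $g_j$ be block row $j$ of the strictly lower part. Within the coordinates of nodes $\le i$, take the orthogonal complement of the $k$ leading right singular vectors of $F_i^-$. Let $D_i$ be the orthogonal projection onto this complement, and let $P_i=I-D_i$. Define

$$
\tilde g_j=g_jP_{j-1}\cdots P_1 .
$$

This row is supported on nodes $<j$. If $x$ is supported on nodes $\le i$, then $P_i\cdots P_1x$ lies in the span of those $k$ singular vectors. So the new lower cut blocks have rank at most $k$.

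By orthogonality,

$$
\|g_j-\tilde g_j\|_F^2=\|g_jD_1\|_F^2+\|(g_j-g_jP_{j-1}\cdots P_2)P_1\|_F^2 .
$$

By induction this is at most $\sum_{i<j}\|g_jD_i\|_F^2$. Summing over $j$ gives $\sum_i\sum_{l>k}\sigma_l(F_i^-)^2$, as required.

For the spectral norm, fix $x$ and put $e_i=D_iP_{i-1}\cdots P_1x$. Pythagoras' theorem gives $\sum_i|e_i|^2\le|x|^2$, and telescoping gives

$$
(g_j-\tilde g_j)x=\sum_{i<j}g_jD_ie_i .
$$

Lemma 1(c) gives $\|g_jD_i\|\le Me^{-c(j-i)}$. It also gives $\|g_jD_i\|\le\sigma_{k+1}(F_i^-)\le Me^{-ck/n}$, as one sees by deleting the $\lfloor k/n\rfloor$ block columns nearest the cut. Take the geometric mean of the two bounds and apply Young's convolution inequality. ∎

### C. Proof of Lemma 3

Put $k=bm'$. Divide the chain into consecutive groups $1,\dots,p$ of $b$ nodes, the last possibly shorter. Let $x^e,u^e$ be the signals of group $e$. The relation $u=\tilde Fx$ has a semiseparable representation [11]

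$$
\begin{aligned}
a_e&=A_ea_{e-1}+B_ex^e,\qquad d_{e-1}=A'_ed_e+B'_ex^e,\\
u^e&=C_ea_{e-1}+C'_ed_e+D_ex^e .
\end{aligned} \tag{11}
$$

Here $a_e,d_e\in\mathbb R^k$ for $1\le e<p$, and they are absent for $e=0,p$. The coefficient matrices are local to this proof.

To obtain (11), let $a_e=O_e(x^1,\dots,x^e)$, where the $k$ rows of $O_e$ span the row space of the lower cut block after group $e$. That block, restricted to the first $e-1$ groups of columns, consists of rows of the preceding cut block. So $O_e=[A_eO_{e-1}\ \ B_e]$. The $d_e$ are defined symmetrically. After an arbitrarily small perturbation, each $I-A_eA'_e$ is invertible.

*Merging the two directions.* Put $\xi_e=a_e+d_e$. For group $e$, the equations

$$
\xi_{e-1}=a_{e-1}+A'_ed_e+B'_ex^e,\qquad \xi_e=A_ea_{e-1}+d_e+B_ex^e
$$

can be solved uniquely for $(a_{e-1},d_e)$. An end group has just one of these equations and one unknown. So, given arbitrary $(\xi_{e-1},\xi_e,x^e)$, group $e$ determines values of $a$ and $d$ at both its boundaries, and a value of $u^e$.

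Require that groups $e$ and $e+1$ obtain the same value of $a_e$. They then also agree on $d_e=\xi_e-a_e$. This gives equations

$$
Z_{e,e-1}\xi_{e-1}+Z_{e,e}\xi_e+Z_{e,e+1}\xi_{e+1}=G_ex^e+G'_ex^{e+1},\qquad 1\le e<p. \tag{12}
$$

Their solutions are in bijection with those of (11). So the square matrix of (12) is invertible.

*Spreading the states.* Assign $\xi_e$ and equation $e$ to the $b$ nodes of group $e$, with $m'$ consecutive coordinates per node. For $e=1,2,\dots$ in turn, make two orthogonal changes. Change the coordinates of $\xi_{e+1}$ so that $Z_{e,e+1}$ is lower triangular. Recombine the rows of equation $e+1$ so that $Z_{e+1,e}$ is upper triangular. Neither change affects the blocks already treated. The matrix of (12) now has range $b$.

Two couplings may still be longer than $b$ hops: equation $e$ uses $x^{e+1}$, and $u^e$ uses $\xi_{e-1}$. For each node $j$ in a group $e\ge2$, place two new unknowns at node $j-b$. One is a copy of $x_j$. The other is the contribution of $\xi_{e-1}$ to $u_j$. For every $j$, also make $u_j$ an unknown at node $j$.

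We obtain an invertible system $Z\xi=Gx$ of range $b$, with at most $m'+3n$ unknowns per node and equally many equations at each node. The output $u$ is a local selection of coordinates.

*Making the solver stable.* The Fisher–Fuller theorem [19] states that if all leading principal minors of a real matrix $Z$ are nonzero, then $-\Lambda Z$ is Hurwitz for some real diagonal $\Lambda$. The hypothesis holds after replacing $Z$ by $Z+tI$, for all sufficiently small $t\neq0$. Then $\dot\xi=\Lambda(Gx-Z\xi)$ is a Hurwitz network realization. Its steady-state gain tends to $\tilde F$ as the perturbations vanish. ∎

### D. Proof of Theorem 3

For a function $g$ analytic near $[0,4]$, let $\hat g_k$ be the Fourier coefficients of $g(2-2\cos\theta)$. Reflecting the chain into a ring of $2N$ nodes gives

$$
g(\mathcal L)_{ij}=\sum_{l\in\mathbb Z}\big(\hat g_{i-j+2Nl}+\hat g_{i+j-1+2Nl}\big). \tag{13}
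$$

The function $\psi(\zeta)=(2+q-\zeta-\zeta^{-1})^{1/2}$ is analytic, with positive real part, on the closed unit disc slit along $[0,r]$. Its values on the two sides of the slit are $\pm\mathrm i\varrho(t)$, where $\varrho(t)=(t+t^{-1}-2-q)^{1/2}$.

Let $f_k$ and $h_k$ be the Fourier coefficients belonging to $F$ and to $R_F(s_0)$, for real $s_0>0$. Collapsing the unit circle onto the slit gives, for $k\ge1$,

$$
f_k=\frac1\pi\int_0^rt^{k-1}\varrho(t)\,dt,\qquad h_k=\frac1\pi\int_0^r\frac{t^{k-1}\varrho(t)}{s_0^2+\varrho(t)^2}\,dt . \tag{14}
$$

Both are positive, and the $k$-th roots of both tend to $r$.

*(a)* Let $\Gamma=[f_{i+j-1}]_{i,j\ge1}$. By (13), the cut blocks of $F$ are uniformly bounded in Frobenius norm. With nodes numbered away from the cut, they converge to $\Gamma$ in that norm as the cut moves away from both ends. Hence

$$
\lim_{N\to\infty}\mathcal T(k)=2\sum_{j>k}\sigma_j(\Gamma)^2 . \tag{15}
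$$

The matrix $\Gamma$ is the Hankel matrix of

$$
\varphi(\zeta)=\sum_{k\ge1}f_k\zeta^{-k}=\frac1\pi\int_0^r\frac{\varrho(t)}{\zeta-t}\,dt .
$$

For $a\ge1$, let $\rho_k(a)$ be the error of best uniform approximation of $\varphi$ on $|\zeta|\ge a$ by rational functions of degree at most $k$.

Gonchar's theorem [20], [21, Sec. 6.2] applies to the Cauchy transform of any integrable density that is positive almost everywhere on $[0,r]$. It states that $\rho_k(a)^{1/k}\to e^{-2\mu}$, where $e^\mu$ is the ratio of radii of an annulus conformally equivalent to $\{|\zeta|<a\}\setminus[0,r]$. This domain is the Grötzsch ring [22], for which $\mu=\mu(r/a)$ with

$$
\mu(r)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-r^2})}{\mathbf K(r)} .
$$

A rational approximant of degree $k$ has a Hankel matrix of rank at most $k$, so $\sigma_{k+1}(\Gamma)\le\rho_k(1)$. Conversely, by [23] there is a Hankel matrix of rank at most $k$ at distance $\sigma_{k+1}(\Gamma)$ from $\Gamma$. Its symbol is rational of degree at most $k$. Comparing first columns and using Cauchy–Schwarz gives

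$$
\rho_k(a)\le\frac{\sigma_{k+1}(\Gamma)}{\sqrt{a^2-1}}\qquad(a>1).
$$

Let $k\to\infty$ and then $a\downarrow1$. We obtain

$$
\sigma_k(\Gamma)^{1/k}\to e^{-2\mu(r)}. \tag{16}
$$

Since $4\mu(r)=\alpha(q)$, part (a) follows from (15), (16) and Theorem 2.

*(b), lower bounds.* Let $N\ge2(b+1)$, and let $\varepsilon$ be the excess cost. If $\Phi$ has range $b$, then (8), (13) and positivity in (14) give $\varepsilon\ge c\,h_{b+1}^2$, with $s_0=1$.

Suppose instead that $K(s)$ has range $b$. Choose $s_0\in[1,2]$ that is not a pole of $K$, and put $\Delta=\Phi_{xx}(s_0)-R_F(s_0)$. By (8) and averaging, there is an $i\le N-b-1$ such that the rows of $\Delta$ within $b$ hops of $i$ have total squared norm at most $Mb\varepsilon$.

Let $g$ be row $i$ of $s_0I-K(s_0)$, and $g^\star$ row $i$ of $s_0I-F$. From $(s_0I-K(s_0))\Phi_{xx}(s_0)=I$ we get

$$
g-g^\star=-g\Delta(s_0I-F),\qquad\text{so}\qquad |g-g^\star|\le M|g|\sqrt{b\varepsilon}.
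$$

Either $b\varepsilon\ge c$, or this inequality gives $|g|\le M$. In the second case its entry $i+b+1$ gives $f_{b+1}\le M\sqrt{b\varepsilon}$. In both cases $\varepsilon\ge c f_{b+1}^2/b$.

*(b), upper bounds.* Fix $\rho\in(r,1)$. On $|\zeta|=\rho$, the real part of $\psi$ is bounded away from zero. By Cauchy's estimate and (13), there is a constant $M'$, depending on $\rho$ and $q$, such that

$$
|F_{ij}|\le M'\rho^{|i-j|},\qquad \|\Phi^\star_{ij}(\mathrm i\omega)\|\le\frac{M'\rho^{|i-j|}}{1+|\omega|}.
$$

For large $b$, the truncation of $F$ to range $b$ is stabilizing and has excess cost $O(\rho^{2b})$, by (4).

The truncation of $\Phi^\star$ to range $b$ is stable and strictly proper. It still satisfies $s\Phi_{xx}-\Phi_{ux}=I$, because this identity holds entry by entry. By [5], any such pair is the closed loop of a stabilizing controller. Its excess cost is $O(\rho^{2b})$, by (3). Let $\rho\downarrow r$.

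*(c)* The closed-loop state matrix has norm at most $4\Omega$. Start with $x(0)$ equal to the unit vector at a node $j<N$, and with $\xi(0)=0$. For $t\le1/\Omega$,

$$
|x(t)-x(0)|+|\xi(t)|\le M\Omega t .
$$

At node $i=j+1$ we have $\dot x_i=u_i=(D_K)_{ii}x_i+(C_K)_{ii}\xi_i$ and $x_i(0)=0$. So $|x_i(t)|\le M\Omega t^2$ and $|u_i(t)|\le M\Omega t$. Since $F_{ij}\ge f_1$, it follows that $|u_i-(Fx)_i|\ge f_1/2$ for $t\le c/\Omega$. Sum over $j$ in (4). ∎

### E. Proof of Corollary 1

Completion of squares with $X=(qI+\mathcal L)^{1/2}\Pi$ gives (4) with $F\Pi$ in place of $F$. At $s_0\ge1$, the closed loops of $F\Pi$ and of $F$ differ by a bounded matrix of rank one. So (8) holds, for the original $\Phi^\star$, with $\varepsilon+1/N$ in place of $\varepsilon$. The rest of the proof of Theorem 2(a) is unchanged, and the extra term vanishes as $N\to\infty$.

For the upper bound, feed the realization of Lemma 3 with the state $\chi$ of the filter

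$$
\dot\chi=\mathcal Lx-(\mathcal L+\gamma I)\chi,\qquad\gamma>0 .
$$

The cascade is a relative Hurwitz network realization with one more state per node. The steady-state gain of the filter tends to $\Pi$ as $\gamma\to0$.

For large $k$, Lemma 2 gives $\|\tilde F-F\|\le\sqrt q/2$. The symmetric part of $\Pi\tilde F\Pi$ is then at most $-\sqrt q/2$ on $\mathbb 1^\perp$. So the static gain $\tilde F\Pi$ has excess cost at most $M\mathcal T(k)$. Apply Remark 1 to the plant with state $\Pi x$, and conclude with (15) and (16). ∎

### F. Proof of Corollary 2

The upper bound follows from Theorem 1 as $\Omega\to\infty$, with $n=d+1$.

For the lower bound, merge the $S=N_1^{d-1}$ nodes that share a first coordinate. This gives a $\kappa$-regular chain plant of local dimension $nS$. An $(m,b)$-structured realization on the grid becomes an $(mS,b)$-structured realization on this chain. Its excess cost per node is multiplied by $S$.

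Diagonalize the Laplacian of the cross-section. Each cut block of the optimal gain becomes a direct sum of $S$ cut blocks of example (5), with parameters $q'\in[q,q+4d]$. These converge to the matrices $\Gamma_{q'}$ as in Appendix D, uniformly in $q'$.

By (14), the quadratic form of $\Gamma_{q'}$ is

$$
g\mapsto\frac1\pi\int_0^1\Big|\sum_{j\ge1}g_jt^{j-1}\Big|^2\,(t+t^{-1}-2-q')_+^{1/2}\,dt .
$$

It decreases with $q'$, and therefore so does each singular value.

Put $k=b(m+2n)$ and $\sigma=\sigma_{k+1}(\Gamma_{q+4d})$. Each limiting direct sum has at least $(k+1)S$ singular values of size at least $\sigma$. So the merged chain has $\mathcal T(kS)\ge S\sigma^2$ for large $N_1$. Theorem 2(a) gives

$$
\mathcal E_{\rm s}(m,b)\ge\frac{c\,\sigma^2}{\log(2+n/\sigma^2)},
$$

and (16) completes the proof. ∎
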